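# Which Dynamic Risk Measures Can Be Elicited from Episodes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the value function of a time-consistent dynamic risk measure minimises a single expected score of full episodes, if the critic may have any finite number of auxiliary outputs. For tame scoring functions, a class containing the usual piecewise analytic and logarithmic losses, we prove that (i) the expectation is the only law-invariant coherent risk measure with this property, (ii) an optimised certainty equivalent has it exactly when its loss has a locally Lipschitz derivative, and (iii) a shortfall risk measure has it exactly when its loss is an exponential polynomial. When costs have bounded conditional densities, we give an explicit score for dynamic CVaR and for every spectral risk measure with finite spectrum. Dynamic expectiles admit no score even then.

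## 1. Introduction

A risk-neutral value function can be learnt by regression: it minimises the expected squared distance to the realised return. The same loss ranks competing critics on held-out episodes, with no model of the environment. The Bellman residual is a poor substitute for this purpose [13, 24]. With a dynamic risk measure, the realised return is no longer a valid regression target, and it is not clear that any such loss exists.

For one period, much is known. Elicitable convex risk measures are essentially shortfall risk measures, and the coherent ones are expectiles [3, 25, 27]. The conditional value-at-risk (CVaR) becomes elicitable once a quantile is reported with it, and so does any spectral risk measure with finite spectrum [10]. More generally, a Bayes risk is elicitable together with its Bayes act [12].

Coache, Jaimungal and Cartea [6] use these static scores to learn dynamic spectral risk from full episodes, without nested simulation. Related algorithms treat dynamic expectiles [17, 18] and hedging problems [26]. Each applies a one-period loss to a target containing the critic's own estimate for the next period, and holds that target fixed during the update. The value function is thus obtained as a *fixed point* of regressions. Two critics are scored against different targets, so their losses cannot be compared. Conditional elicitability does not imply joint elicitability [9], and the static theory does not say whether this defect can be repaired.

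Two other lines of work are close to this question. Chambers and Lambert [5] elicit entire hierarchies of beliefs with multi-period scoring rules, but those reports are infinite-dimensional. Kupper and Schachermayer [16] show that a time-consistent risk measure depending only on the law of the total cost is entropic. Nested risk measures depend also on when information arrives [1], and a score can learn about this through the intermediate reports. To our knowledge, it has not been determined which of them can be elicited with finitely many outputs per state.

Our contributions are:

1. an explicit episode score for smooth functions of finitely many Bayes risks, whose excess is equivalent to the error of the critic;
2. a dynamic version of Osband's principle, which constrains every finite-dimensional tame score;
3. exact classifications for coherent risk measures, optimised certainty equivalents, shortfall risk measures and spectral risk measures.

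Section 2 fixes the setting, and Section 3 states the main theorem. Section 4 constructs the scores. Section 5 develops the tool for the impossibility results, which are proved in Sections 6 and 7. Section 8 discusses their scope.

## 2. Dynamic Risk Setting

In this section, we describe the risk measures and environments under study.

Throughout, $\rho$ is a law-invariant, monotone, translation invariant and convex risk measure on the bounded random costs of an atomless probability space, with $\rho(0)=0$. Such a $\rho$ is $1$-Lipschitz in the supremum norm and monotone in the convex order. It also has a Kusuoka representation

$$\rho(Z)=\sup_{\varphi}\big\{\rho^\varphi(Z)-\operatorname{pen}(\varphi)\big\},\qquad \rho^\varphi(Z)=\int \mathrm{CVaR}_\alpha(Z)\,\varphi(d\alpha), \tag{2.1}$$

over probability measures on $[0,1]$. If $\rho$ is coherent, the penalty may be taken in $\{0,\infty\}$. See [11, Section 4.5] and [15].

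**Definition 2.1.**

- A *spectral risk measure* is $\rho^\varphi$ with $\varphi$ a probability measure on $[0,1)$.
- An *optimised certainty equivalent* (OCE) [4] is $\rho(Z)=\min_u\{u+\mathbb E\,\ell(Z-u)\}$. Here $\ell:\mathbb R\to\mathbb R$ is convex and nondecreasing, with $\ell(0)=0$ and $\ell(x)\ge x$. We take $\ell$ subanalytic on compact intervals.
- A *shortfall risk measure* is the unique root $e$ of $\mathbb E\,\psi(Z-e)=0$. Here $\psi:\mathbb R\to\mathbb R$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi<0$ on $(-\infty,0)$. The *expectile* of level $\tau\in(1/2,1)$ has $\psi(x)=\tau x_+-(1-\tau)x_-$.

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

Under a fixed policy, a Markov decision process generates states $s_0,\dots,s_T$ in standard Borel spaces and costs $c_0,\dots,c_{T-1}$. The conditional law of $(c_t,s_{t+1})$ given the past depends only on $(t,s_t)$. We call such a process a *model*. Following [22], its value function is

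$$V_T=0,\qquad V_t(s)=\rho\big(c_t+V_{t+1}(s_{t+1})\,\big|\,s_t=s\big). \tag{2.2}$$

Let $\mathcal M(T,B)$ be the class of models with $|c_t|\le B$. For $K>1/(2B)$, let $\mathcal M_K(T,B)$ be the subclass in which $c_t$ has a density bounded by $K$ conditionally on $(s_t,s_{t+1})$. We call these models *noisy*.

## 3. Episodic Elicitability

In this section, we define scores of episodes and state the classification.

A *critic* is a sequence of measurable maps $s\mapsto a_t(s)\in A_t\subseteq\mathbb R^k$. Fixed *links* $v_t:A_t\to\mathbb R$ turn its reports into value estimates. A *score* is a Borel function

$$S(a_0,\dots,a_{T-1};\,c_0,\dots,c_{T-1})\in\mathbb R$$

that is bounded below, and bounded in the costs when the reports are fixed. It is evaluated at $a_t=a_t(s_t)$. Like the critic loss of [6], it sees the states only through the reports. It need not be additive over time, convex or continuous.

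**Definition 3.1.** A score is *strictly consistent* on a class of models if, in each model, $\mathbb E\,S$ attains its minimum over all critics, and every minimiser satisfies $v_t(a_t(s_t))=V_t(s_t)$ a.s. for all $t$.

Auxiliary outputs need not be unique. Counting outputs requires some regularity, since one real number can encode a whole distribution (see [12]).

**Definition 3.2.** A score is *tame* if the following are definable in one o-minimal expansion of the real field: the sets $A_t$, the links, $S$, and the integrals of $S$ over $[-B,B]$ in any subset of the cost variables against any polynomial.

Suppose the sets and links are globally subanalytic. Then every score that is a finite sum of products of globally subanalytic functions and their logarithms is tame. Indeed, this class is stable under integration [7] and is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It includes indicators of polynomial inequalities, analytic functions on compact boxes, and the logarithmic score used in [6]. Appendix A lists the facts on definable sets that we need.

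**Definition 3.3.** The risk measure $\rho$ is *episodically elicitable* if a tame strictly consistent score exists on $\mathcal M(T,B)$ for all $T,B$. It is *episodically elicitable under noise* if one exists on $\mathcal M_K(T,B)$ for all $T,B,K$. The number $k$ of outputs may depend on these parameters.

**Theorem 3.4 (Classification).**

1. *A coherent $\rho$ is episodically elicitable iff it is the expectation. For any other coherent $\rho$, no tame strictly consistent score exists on $\mathcal M(T,B)$ for any $T\ge3$ and $B>0$.*
2. *An OCE other than the expectation is episodically elicitable iff $\ell$ has a locally Lipschitz derivative. Every OCE is episodically elicitable under noise. Two outputs suffice in both cases.*
3. *For a shortfall risk measure, episodic elicitability and episodic elicitability under noise are both equivalent to $\psi$ being an exponential polynomial. For an expectile, no tame strictly consistent score exists on any $\mathcal M_K(T,B)$ with $T\ge2$.*
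4. *A spectral risk measure is episodically elicitable under noise iff $\varphi$ has finite support. If $\varphi$ has $d$ atoms, then $d+1$ outputs suffice.*

In particular, the static advantage of expectiles over CVaR is reversed.

| One-step risk measure | One period | Episodes, noisy models | Episodes, all models |
|---|---|---|---|
| Expectile | 1 output | impossible | impossible |
| $\mathrm{CVaR}_\alpha$, $0<\alpha<1$ | 2 outputs | 2 outputs | impossible |
| OCE with locally Lipschitz $\ell'$ | 2 outputs suffice | 2 outputs suffice | 2 outputs suffice |

## 4. Construction of Scoring Functions

In this section, we prove the positive parts of Theorem 3.4. Fix $T$ and $B$, and put $C=TB$.

**Definition 4.1.** A *Bayes form* of $\rho$ consists of a compact set $\mathcal U\subset\mathbb R^d$, a compact convex set $\mathcal B\subset\mathbb R^m$, a function $f$ that is $C^2$ near $\mathcal B$, and a continuous map $L:\mathcal U\times\mathbb R\to\mathbb R^m$. We require that, whenever $|Z|\le C$, some $u\in\mathcal U$ minimises all components of $\mathbb E\,L(u,Z)$, the vector $b(Z)$ of minima lies in $\mathcal B$, and

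$$\rho(Z)=f(b(Z)).$$

Let $\mathcal Z$ be a compact interval containing $[-C,C]$ and $f(\mathcal B)+[-B,B]$. We also require $L(u,\cdot)$ to be a primitive of a Borel function $L'(u,\cdot)$, with $L'$ bounded on $\mathcal U\times\mathcal Z$. The form is *smooth* if the functions $L'(u,\cdot)$ are uniformly Lipschitz on $\mathcal Z$. It is *rough* if they have uniformly bounded variation there.

### 4.1. Corrected Targets

The critic reports $a_t=(u_t,b_t)\in\mathcal U\times\mathcal B$, with value estimate $v_t=f(b_t)$. Starting from $v_T=D_T=0$, compute backwards along the episode

$$\begin{aligned}
\Lambda_t&=L(u_t,c_t+v_{t+1})+L'(u_t,c_t+v_{t+1})\,D_{t+1},\\
D_t&=\nabla f(b_t)\cdot(\Lambda_t-b_t).
\end{aligned}\tag{4.1}$$

With $M=1+\max_{\mathcal B}|b|_\infty$, set

$$S=\sum_{t=0}^{T-1}\lambda^t\,\sigma_t,\qquad \sigma_t=\tfrac12|b_t|^2+(M\mathbf 1-b_t)\cdot\Lambda_t. \tag{4.2}$$

Without the term in $D_{t+1}$, the summand $\sigma_t$ is a static score for Bayes risks [10, 12]. That term is a first-order correction of the kind used in doubly robust and orthogonal policy evaluation [2, 14, 19]. The point here is that the remaining bias is dominated by the excess scores of later periods. With large enough weights, a critic cannot gain by distorting a later report to improve an earlier target.

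Write $Z_t=c_t+V_{t+1}(s_{t+1})$, and let $b_t^*=b(Z_t\mid s_t)$. Define

$$\delta_t=b_t^*-b_t,\qquad r_t=\mathbb E[L(u_t,Z_t)\mid s_t]-b_t^*\in[0,\infty)^m,\qquad \mathcal E_t=\mathbb E\big[\tfrac12|\delta_t|^2+|r_t|_1\big].$$

By measurable selection, there is a critic $a^*$ with $\mathcal E_t=0$ for all $t$.

**Theorem 4.2.** *Suppose the Bayes form is smooth (resp. rough). There is a $\lambda$ such that, in every model of $\mathcal M(T,B)$ (resp. $\mathcal M_K(T,B)$), every critic satisfies*

$$\frac12\sum_t\lambda^t\mathcal E_t\ \le\ \mathbb E\,S(a)-\mathbb E\,S(a^*)\ \le\ 2M\sum_t\lambda^t\mathcal E_t. \tag{4.3}$$

*In particular, $S$ is strictly consistent.*

*Proof.* Let $F_1$, $F_2$ and $\omega$ bound $|\nabla f|$, $\|D^2f\|$ and $|L'|_1$. Put

$$e_t=V_t-v_t,\qquad \beta_t=\mathbb E[D_t\mid s_t]-e_t,\qquad \zeta_t=\mathbb E[\Lambda_t-L(u_t,Z_t)\mid s_t].$$

Then $\mathbb E[\Lambda_t\mid s_t]=b_t^*+r_t+\zeta_t$. Taylor's formula for $f$ gives

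$$|e_t|\le F_1|\delta_t|,\qquad |\beta_t|\le\tfrac12F_2|\delta_t|^2+F_1\big(|r_t|_1+|\zeta_t|_1\big). \tag{4.4}$$

Let $Y_t=c_t+v_{t+1}$, so that $Z_t=Y_t+e_{t+1}$. By the Markov property, $\mathbb E[D_{t+1}\mid s_t,c_t,s_{t+1}]=e_{t+1}+\beta_{t+1}$. Hence

$$\zeta_t=\mathbb E\Big[L'(u_t,Y_t)\,\beta_{t+1}-\int_0^{e_{t+1}}\big(L'(u_t,Y_t+x)-L'(u_t,Y_t)\big)\,dx\ \Big|\ s_t\Big].$$

For $x$ between $0$ and $e_{t+1}$, we have

$$\mathbb E\big[\,|L'(u_t,Y_t+x)-L'(u_t,Y_t)|_1\ \big|\ s_t,s_{t+1}\big]\le\kappa|x|.$$

In the smooth case, $\kappa$ is the Lipschitz constant. In the rough case, $u_t$, $v_{t+1}$ and $e_{t+1}$ are fixed by the conditioning, and integration over $c_t$ shows that we may take $\kappa$ to be $K$ times the variation bound.

Let $N_t=\mathbb E|\zeta_t|_1$ and $\gamma=\max\{1,\ \kappa F_1^2+\omega(F_1+F_2)\}$. With (4.4), we obtain

$$N_{T-1}=0,\qquad N_t\le\gamma(\mathcal E_{t+1}+N_{t+1}).$$

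Thus $N_t\le\sum_{j>t}\gamma^{j-t}\mathcal E_j$. For $\lambda=(4M+1)\gamma$, it follows that

$$\sum_t\lambda^tN_t\le\frac{\gamma}{\lambda-\gamma}\sum_j\lambda^j\mathcal E_j=\frac1{4M}\sum_j\lambda^j\mathcal E_j. \tag{4.5}$$

Finally,

$$\mathbb E[\sigma_t\mid s_t]=\big(M\mathbf 1\cdot b_t^*-\tfrac12|b_t^*|^2\big)+\tfrac12|\delta_t|^2+(M\mathbf 1-b_t)\cdot(r_t+\zeta_t).$$

The first bracket does not depend on the critic. The entries of $M\mathbf 1-b_t$ lie in $[1,2M-1]$. By (4.5), the terms in $\zeta_t$ contribute at most $\frac12\sum_t\lambda^t\mathcal E_t$ in absolute value, which proves (4.3). ∎

### 4.2. Applications

*Proof of the positive parts of Theorem 3.4.* For an OCE, take $L(u,z)=u+\ell(z-u)$, $\mathcal U=\mathcal B=[-C,C]$ and $f(b)=b$. This form is rough because $\ell'$ is monotone. It is smooth if $\ell'$ is locally Lipschitz, which includes the expectation.

For $\varphi=\sum_{j=1}^dp_j\delta_{\alpha_j}$, the formula of Rockafellar and Uryasev gives the rough form

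$$L(u,z)=\sum_{j=1}^dp_j\Big(u_j+\frac{(z-u_j)_+}{1-\alpha_j}\Big),\qquad f(b)=b.$$

If $\psi$ is an exponential polynomial, its translates span a finite-dimensional space. Thus $\psi(z-e)=h(e)\cdot L(z)$ with $h$ and $L$ analytic. Moreover $\psi'>0$, since otherwise $\psi$ would be constant on a half-line. Take $\mathcal U$ to be a point and $\mathcal B=\operatorname{conv}L([-C,C])$. For $b\in\mathcal B$, the function $e\mapsto h(e)\cdot b$ has a unique zero $f(b)$, and this zero is simple. By the implicit function theorem, $f$ is analytic near $\mathcal B$, so we have a smooth form.

All the resulting scores are bounded and globally subanalytic, hence tame. ∎

For dynamic $\mathrm{CVaR}_\alpha$, the critic reports a quantile $u_t$ and a value $v_t$, as in [6]. With $G_T=0$, the score is

$$G_t=u_t+\frac{\mathbb 1\{c_t+v_{t+1}\ge u_t\}}{1-\alpha}\,(c_t+G_{t+1}-u_t),\qquad S=\sum_t\lambda^t\big[\tfrac12v_t^2+(M-v_t)\,G_t\big],$$

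where $M=1+TB$ and $\lambda=(4M+1)(K+1)/(1-\alpha)$.

Theorem 4.2 also allows critics to be selected on held-out data. Write $\mathcal E=\sum_t\lambda^t\mathcal E_t$, and let $\hat a$ have the lowest average score among $N$ given critics on $n$ independent episodes. By (4.3) and Hoeffding's inequality, with probability at least $1-\eta$,

$$\mathcal E(\hat a)\le4M\min_a\mathcal E(a)+4(\sup S-\inf S)\sqrt{\frac{\log(2N/\eta)}{2n}}.$$

The candidates need not contain $a^*$ or be closed under the Bellman operator.

**Corollary 4.3.** *Suppose $\rho$ is weakly continuous on the laws supported by $[-C,C]$. For each $\varepsilon>0$, there is an episodically elicitable convex risk measure whose value functions are within $T\varepsilon$ of (2.2) in every model of $\mathcal M(T,B)$.*

*Proof.* Rounding the levels $\alpha$ down in (2.1) expresses $\rho$ as a supremum of functions $\rho^\varphi-\text{const}$, with $\varphi$ finitely supported in $[0,1)$. These functions are weakly continuous. By compactness, a finite maximum of them approximates $\rho$ uniformly on laws supported by $[-C,C]$.

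Replace $x_+$ by the Huber function $\int_0^x\min(1,y_+/\eta)\,dy$. Replace the maximum by $\eta\log\sum_je^{b_j/\eta}$, and normalise the result at zero. This gives a convex risk measure with a smooth subanalytic Bayes form for every cost range. For small $\eta$, it is within $\varepsilon$ of $\rho$ on laws supported by $[-C,C]$. The one-step errors add because risk measures are $1$-Lipschitz. ∎

## 5. A Dynamic Version of Osband's Principle

In this section, we derive a constraint satisfied by every tame strictly consistent score. Osband's principle relates the derivative of a static score to an identification function (see [10]). Our scores need not be differentiable, so we differentiate optimal values instead. We assume $S\ge0$, and we use correctness of the value estimate only at time zero.

It suffices to treat short horizons. Given $T'<T$, extend a $T'$-period model by freezing the state at $s_{T'-1}$ and appending costs that are zero, or independent and uniform on $[-B,B]$ in the noisy case. Values shift by a constant. Integrate out the added costs, and absorb the added reports into $a_{T'-1}$. This turns a tame strictly consistent score for horizon $T$ into one for horizon $T'$.

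A *branch* $x$ is a finite-state model for periods $1,\dots,T-1$ with a fixed initial state. Let $z(x)$ be its initial value. We consider *definable families* of branches. These have finitely many tree shapes, with parameters ranging over a definable set. The parameters are transition probabilities, cost atoms, or coefficients of polynomial cost densities.

Given branches $x_1,\dots,x_n$ and weights $p\in(0,\infty)^n$, form the model that moves from a fixed state $s_0$ into a separate copy of $x_i$ with probability $p_i/|p|_1$. The cost $c_0$ is zero, or independent and uniform in the noisy case. We only use branches for which this model belongs to the class under consideration. Denote its initial value by $R(p)$.

Let $H(a,x)$ be the infimum, over reports in the branch $x$, of the conditional expected score when $a_0=a$. For fixed $a$, it is bounded uniformly in $x$. Set

$$\Phi(p)=\min_a\sum_ip_iH(a,x_i),\qquad E_p(a)=\sum_ip_iH(a,x_i)-\Phi(p),$$

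$$g(p,x)=\lim_{\tau\downarrow0}\ \inf\{H(a,x):E_p(a)\le\tau\}. \tag{5.1}$$

For fixed $p$, the function $g$ is also bounded uniformly in $x$. All these functions are definable on definable families. So are $R$ and $z$, because they can be read off an optimal report.

Now add a branch of value $z$ with weight $\eta$. Call the resulting initial value $R(p,\eta,z)$, and define, when the limit exists,

$$I(p,z)=\lim_{\eta\downarrow0}\frac{R(p,\eta,z)-R(p)}{\eta}.$$

**Lemma 5.1.** *Let $\mathcal X$ be a nonempty definable family of branches. There exist $x_1,\dots,x_n\in\mathcal X$, an open box $O\subset(0,\infty)^n$ on which $R$ is $C^2$, and a continuous definable field $w:O\to\mathbb R^n$ that vanishes wherever $\nabla R$ does, with the following property. For every $x\in\mathcal X$,*

$$I(p,z(x))=w(p)\cdot\nabla_p\,g(p,x) \tag{5.2}$$

*for all $p$ in a dense open subset of $O$.*

*Proof.* *Step 1: a list of maximal rank.* If $\Phi$ is differentiable at $p$ and $a$ is optimal, then

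$$\nabla\Phi(p)=\big(H(a,x_i)\big)_{i\le n}. \tag{5.3}$$

Thus $\nabla\Phi$ takes values in a definable set of dimension at most $k$. Hence $D^2\Phi$ has rank at most $k$ on every open set where $\Phi$ is $C^2$.

Choose the list in $\mathcal X$ so that this rank attains its largest possible value $r$. There are a box $O$ and a set $N$ of $r$ indices such that, on $O$, the functions $\Phi$ and $R$ are $C^2$ and the Hessian block $\Phi_{NN}$ is invertible. Put $w_N=\Phi_{NN}^{-1}\nabla_NR$, and set the other coordinates of $w$ to zero.

*Step 2: adding a branch.* Fix $x\in\mathcal X$. Let $\Psi(p,\eta)$ be the optimal value when $x$ is added with weight $\eta$, and let $a_\eta$ be the initial report of an optimal critic. Comparison with the reports in (5.1) gives

$$\Psi(p,\eta)-\Phi(p)=E_p(a_\eta)+\eta H(a_\eta,x)\le\eta\,g(p,x).$$

So $\Psi\to\Phi$ and $E_p(a_\eta)\to0$ as $\eta\downarrow0$. The same inequality and (5.1) then give $H(a_\eta,x)\to g(p,x)$. By (5.3), $H(a_\eta,x)=\partial_\eta\Psi$ wherever $\Psi$ is differentiable.

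Apply Lemma A.1 to $\Psi$ and then to $\partial_\eta\Psi$. Every open subset of $O$ contains a box $O'$ such that $\Psi$ is $C^3$ on $O'\times(0,\eta_0)$. On this box, $\Psi\to\Phi$ and $\partial_\eta\Psi\to g$ uniformly, together with their first two derivatives in $p$.

*Step 3: the new branch cannot increase the rank.* For small $\eta$, the block $\Psi_{NN}$ is invertible. By maximality of $r$, the rows of $D^2\Psi$ indexed by $N$ span all its rows. Therefore $\nabla\Psi$ is constant along solutions of

$$\frac{dp_N}{d\eta}=-\Psi_{NN}^{-1}\,\nabla_N\partial_\eta\Psi,$$

with the other weights held fixed. The right side converges locally uniformly as $\eta\downarrow0$. For $p\in O'$ and small $\eta$, the solution through $(p,\eta)$ therefore reaches a point $(p',0)$ with

$$p'_N=p_N+\eta\,\Phi_{NN}^{-1}\nabla_Ng(p,x)+o(\eta),\qquad \nabla\Phi(p')=\nabla_p\Psi(p,\eta).$$

Restrict an optimal critic for $(p,\eta)$ to the original branches. By (5.3), its weighted score under $p'$ is $p'\cdot\nabla\Phi(p')$. This equals $\Phi(p')$ by homogeneity, so the restriction is optimal for $p'$. Strict consistency yields $R(p,\eta,z(x))=R(p')$. Expanding $R(p')$ to first order proves (5.2). ∎

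If $x$ is parametrised definably by an open set, the pairs $(p,x)$ at which (5.2) fails thus form a definable set with empty interior. The next lemma shows that the left side of (5.2) detects changes in $z(x)$.

**Lemma 5.2.** *Let $\bar z=\max_iz(x_i)$. If $z'\ge z\ge\bar z$ and both limits exist, then*

$$I(p,z')-I(p,z)\ge(z'-z)/|p|_1.$$

*Proof.* Let $W$ be the time-one value when the added branch has value $z$. Let $A$ be the event of entering that branch, $\pi=\eta/(|p|_1+\eta)$ its probability, and $d=z'-z$. Since $W$ is maximal on $A$, every convex $\phi$ satisfies

$$\mathbb E\,\phi(W+d\mathbb 1_A)-\mathbb E\,\phi(W+d\pi)\ge d\,\mathbb E\big[\phi'(W+d\pi)(\mathbb 1_A-\pi)\big]\ge0.$$

Adding the independent cost $c_0$ preserves the convex order. Hence $R(p,\eta,z')\ge R(p,\eta,z)+d\pi$. Divide by $\eta$ and let $\eta\downarrow0$. ∎

## 6. Coherent Risk Measures and Certainty Equivalents

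In this section, we complete parts 1 and 2 of Theorem 3.4. The argument sets two classical effects against each other. A weak signal has only second-order value to someone minimising an expected score, as observed by Radner and Stiglitz [20]. A coherent risk measure charges a first-order premium, in the sense of [23], for the fluctuation that this signal causes in the value function.

**Theorem 6.1.** *Suppose a tame strictly consistent score exists on $\mathcal M(T,B)$ for some $T\ge3$. Then for each $n$ there is a constant $C_n$ such that*

$$\rho(Z+\varepsilon\xi)-\rho(Z)\le C_n\,\varepsilon^2 \tag{6.1}$$

*whenever $Z$ takes at most $n$ values in $[-B/2,B/2]$, $\xi$ is an independent symmetric sign, and $0<\varepsilon\le B/2$.*

*Proof.* We may take $T=3$.

*Step 1: a family of terminal laws.* Apply Lemma 5.1 to the branches with $c_1=0$ and deterministic $c_2\in(-B,0)$. By Lemma 5.2, $I$ does not vanish identically. So $w$, and hence $\nabla R$, is nonzero somewhere in $O$. Here $R(p)$ is the risk of a finitely supported law with weights $p/|p|_1$. We obtain an affine family $(P_\pi)_{|\pi|\le1}$ of laws on a finite subset of $[-B,B]$ such that $\chi(\pi)=\rho(P_\pi)$ is $C^2$ and $\chi'>0$.

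*Step 2: a weak signal.* Suppose (6.1) fails. Definable choice gives a definable curve $(Z_\theta,\varepsilon_\theta)$, for $0<\theta<1$, with

$$\rho(Z_\theta+\varepsilon_\theta\xi)-\rho(Z_\theta)\ge\varepsilon_\theta^2/\theta.$$

The left side is at most $\varepsilon_\theta$, so $\varepsilon_\theta\le\theta$. For $|\pi|<1/2$ and small $\theta$, put $\delta=\varepsilon_\theta/\chi'(\pi)$. Define two branches, both with $c_1=Z_\theta$:

- in $x^0(\pi,\theta)$, the next state is $s_2=c_1$, and $c_2\sim P_\pi$;
- in $x^1(\pi,\theta)$, the next state is $s_2=(c_1,\xi)$, and $c_2\sim P_{\pi+\delta\xi}$.

Their values are $\rho(Z_\theta)+\chi(\pi)$ and $\rho(Z_\theta+\chi(\pi+\delta\xi))$. Since $\chi(\pi+\delta\xi)=\chi(\pi)+\varepsilon_\theta\xi+O(\varepsilon_\theta^2)$,

$$z(x^1)-z(x^0)\ge\varepsilon_\theta^2\big(1/\theta-O(1)\big). \tag{6.2}$$

On the other hand, for every $a$,

$$\tfrac12\sum_\pm H\big(a,x^0(\pi\pm\delta,\theta)\big)\le H\big(a,x^1(\pi,\theta)\big)\le H\big(a,x^0(\pi,\theta)\big). \tag{6.3}$$

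The upper bound holds because the critic may ignore $\xi$ and $P_\pi$ is affine in $\pi$. The lower bound is the optimal score when $\xi$ is revealed already at time one. By (5.1), both inequalities also hold with $g(p,\cdot)$ in place of $H(a,\cdot)$.

*Step 3: the contradiction.* By o-minimality, $\varrho=\lim_{\theta\downarrow0}\rho(Z_\theta)$ exists. Apply Lemma 5.1 to those branches $x^0,x^1$ whose value is below $z^*=\varrho+\chi(0)$. Then $\bar z<z^*$. For $\pi$ in a suitable open interval to the left of $0$, and all small $\theta$, we have

$$\bar z\le z(x^0)\le z(x^1)<z^*.$$

Apply Lemma A.1 to $g(p,x^0(\pi,\theta))$. On some box of pairs $(p,\pi)$, its second derivative in $\pi$ stays bounded as $\theta\downarrow0$. By (6.3), the function

$$\Delta(p,\pi,\theta)=\frac{g(p,x^1(\pi,\theta))-g(p,x^0(\pi,\theta))}{\varepsilon_\theta^2}$$

is then bounded on a smaller box. Apply Lemma A.1 again and shrink the box. For all small $\theta$, the gradient $\nabla_p\Delta$ is bounded and (5.2) holds for both branches. But Lemma 5.2 and (6.2) give

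$$w(p)\cdot\nabla_p\Delta=\frac{I(p,z(x^1))-I(p,z(x^0))}{\varepsilon_\theta^2}\ge\frac{1/\theta-O(1)}{|p|_1}\longrightarrow\infty.$$

This is a contradiction. ∎

*Proof of necessity in Theorem 3.4(1).* Take $Z=0$ in (6.1). Positive homogeneity gives $\varepsilon\rho(\xi)\le C_1\varepsilon^2$, so $\rho(\xi)\le0$. We have $\mathrm{CVaR}_0(\xi)=0$ and $\mathrm{CVaR}_\alpha(\xi)>0$ for every $\alpha>0$. Hence $\delta_0$ is the only measure with zero penalty in (2.1), and $\rho$ is the expectation. ∎

*Proof of necessity in Theorem 3.4(2).* The derivative $\ell'$ takes values on both sides of $1$. Otherwise $\ell(x)=x$ on a half-line, and $\rho$ is the expectation. Fix points $x_\pm$ with $\ell'(x_-)<1<\ell'(x_+)$.

Let $x$ range over a bounded interval, and let $d\in\partial\ell(x)$. Choose one of the points $x_\pm$ and $\pi\in(0,1]$ so that $\pi d+(1-\pi)\ell'(x_\pm)=1$. Then $\pi$ is bounded away from zero. Let $Z$ equal $x$ with probability $\pi$, and the chosen point otherwise.

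The convex function $\phi(u)=u+\mathbb E\,\ell(Z-u)$ is minimised at $0$, and

$$\rho(Z+\varepsilon\xi)=\min_u\tfrac12\big[\phi(u+\varepsilon)+\phi(u-\varepsilon)\big].$$

One of $u\pm\varepsilon$ has modulus at least $\varepsilon$. For $B$ large enough, (6.1) therefore gives

$$\frac\pi2\,\min_\pm\big[\ell(x\pm\varepsilon)-\ell(x)\mp d\varepsilon\big]\le\rho(Z+\varepsilon\xi)-\rho(Z)\le C_2\,\varepsilon^2.$$

A kink at $x$ is impossible, as one sees by taking $d$ in the interior of $\partial\ell(x)$. The same inequality bounds $\ell''$ locally, wherever it exists. Since $\ell$ is $C^2$ outside a locally finite set, $\ell'$ is locally Lipschitz. ∎

## 7. Shortfall and Spectral Risk Measures

In this section, we complete parts 3 and 4 of Theorem 3.4. The obstruction here persists under noise. The first result is a local counterpart to Theorem 4.2: after an increasing transformation, $\rho$ must be a difference of two concave functions of the law, each with boundedly many curved directions.

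**Theorem 7.1.** *Suppose a tame strictly consistent score with $k$ outputs exists on $\mathcal M_K(2,B)$. Let $Q$ be an open convex subset of a Euclidean space. Let $(P_q)_{q\in Q}$ be an affine family of laws on $[-B,B]$ with polynomial densities bounded by $K$. Suppose $e(q)=\rho(P_q)$ is continuous and nonconstant. Then, on some open box in $Q$, the function $e$ is $C^2$ with $\nabla e\ne0$, and*

$$J(e(q))=g_1(q)-g_0(q). \tag{7.1}$$

*Here $J$ is $C^2$ with $J'>0$, and $g_0,g_1$ are concave $C^2$ functions whose Hessians have rank at most $2k$.*

*Proof.* Identify $q$ with the branch in which $c_1\sim P_q$. Apply Lemma 5.1 to $\{q:e(q)<\sup_Qe\}$. The function $e$ takes all values between $\bar z$ and $\sup_Qe$. So there is a box of pairs $(p,q)$ on which $e(q)>\bar z$, the functions $e$ and $g$ are $C^2$, $\nabla e\neq0$, and (5.2) holds.

Let $p(t)$, $0\le t\le\tau$, be a short integral curve of $w$ in this box. Integrating (5.2) along it gives (7.1), with

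$$g_0=g(p(0),\cdot),\qquad g_1=g(p(\tau),\cdot),\qquad J(z)=\int_0^\tau I(p(t),z)\,dt.$$

Since $\nabla e\ne0$, the function $J$ is $C^2$. Lemma 5.2 gives $J'>0$.

The expected score in branch $q$ has the form $h_0(a)+q\cdot h(a)$, where $a=(a_0,a_1)$ and $h$ is definable. By (5.1), $g(p,\cdot)$ is a limit of infima of affine functions, hence concave.

Fix $(p,q)$. Choose reports $a^j$ with $E_p(a_0^j)\to0$ and $h_0(a^j)+q\cdot h(a^j)\to g(p,q)$. For every $q'$,

$$\liminf_j\ (q'-q)\cdot h(a^j)\ge g(p,q')-g(p,q).$$

Taking $q'$ near $q$ along each coordinate direction shows that $h(a^j)\to\nabla_qg(p,q)$. Thus $\nabla_qg$ takes values in the closure of $h(A_0\times A_1)$. This set has dimension at most $2k$, which bounds the rank. ∎

*Proof of necessity in Theorem 3.4(4).* Suppose $\varphi$ has infinite support. Take an injective affine family of positive polynomial densities close to the uniform density, with $4k+2$ parameters.

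The functional $\mathrm{CVaR}_\alpha$ is a minimum of affine functions of the law. For $0<\alpha<1$, it is strictly concave between two laws unless they share an $\alpha$-quantile. Two distinct polynomial distribution functions share only finitely many quantiles. Hence $e$ is strictly concave.

Its gradient is then injective, so its Hessian is nonsingular somewhere in the box of Theorem 7.1. But (7.1) gives $\operatorname{rank}D^2e\le4k+1$, a contradiction. ∎

For shortfall risk measures, $D^2e$ has rank at most two, so counting ranks is not enough. We show that (7.1) forces all successive derivatives of $\psi$ into one finite-dimensional space. Finite-dimensionality also singles out special families of statistics in distributional dynamic programming [21], although that problem concerns the total return and involves no score.

*Proof of necessity in Theorem 3.4(3).* Suppose a tame strictly consistent score with $k$ outputs exists on $\mathcal M_K(2,B)$.

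*Step 1: test densities.* Put $m=4k+3$. On $[-B,B]$, define

$$\phi_0(y)\propto\big(1-(y/B)^{2N}\big)^m,\qquad \phi_i(y)=\frac{d}{dy}\Big[(B^2-y^2)^{m+1}y^{i-1}\Big]\quad(i\ge1).$$

Normalise $\phi_0$ to be a density, and take $N$ so large that $\sup\phi_0<K$. Each $\phi_i$ with $i\ge1$ integrates to zero and is bounded in modulus by a multiple of $\phi_0$. So $\phi_0+\sum_{i=1}^nq_i\phi_i$ is an admissible density for small $q\in\mathbb R^n$.

Let $f_i(e)=\int\psi(y-e)\phi_i(y)\,dy$ and $f=(f_1,\dots,f_n)$. Extended by zero, the functions $\phi_i$ are $C^{m-1}$. Hence so are the $f_i$, and

$$f_i^{(j)}(e)=\int\psi(y-e)\,\phi_i^{(j)}(y)\,dy.$$

Put $u_j(q)=f_0^{(j)}(e(q))+q\cdot f^{(j)}(e(q))$. Then $u_0=0$, $u_1<0$, and

$$\nabla u_j=f^{(j)}(e)+u_{j+1}\nabla e,\qquad 0\le j\le4k+1. \tag{7.2}$$

Write $e_0=e(0)$. We claim that some nonzero vector $(\beta_0,\dots,\beta_{4k+1})$ satisfies

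$$\sum_j\beta_jf_i^{(j)}(e_0)=0\qquad\text{for all }i\ge1. \tag{7.3}$$

This is immediate if all $f_i(e_0)$ vanish. Otherwise $e$ is nonconstant near $0$ for all large $n$, by (7.2). Theorem 7.1 then applies to arbitrarily small balls $Q$ around $0$.

*Step 2: a common foliation.* The function

$$g_2(q)=\min_y\Big\{-\int_0^y(f_0+q\cdot f)\Big\}$$

is concave, with minimiser $y=e(q)$ and Hessian $u_1\nabla e\,\nabla e^\top$. Let $G=g_0+g_1+g_2$. Shrink the domain so that $D^2G$ has constant rank, which is at most $4k+1$. By the rank theorem, we may also assume that $\nabla G$ is a submersion with connected fibres onto a $C^1$ manifold. Its tangent space at $\nabla G(q)$ is $W(q)=\operatorname{range}D^2G(q)$.

Call a scalar or vector function *basic* if it is constant on these fibres. The three Hessians are negative semidefinite, so $\ker D^2G\subseteq\ker D^2g_i$ for each $i$. Therefore $\nabla g_0$, $\nabla g_1$ and $e$ are basic. By (7.1), $\nabla e$ is basic too.

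A basic scalar $C^1$ function factors as $u=\tilde u\circ\nabla G$. Hence

$$\nabla u=D^2G\;u^\sharp,$$

where $u^\sharp$, the gradient of $\tilde u$ on the manifold, is basic.

*Step 3: every $u_j$ is basic.* This holds for $u_0=0$. Suppose $u_j$ is basic. The symmetry of $D^2G$ and (7.2) give

$$u_j^\sharp\cdot\nabla e=e^\sharp\cdot\nabla u_j=e^\sharp\cdot f^{(j)}(e)+u_{j+1}\,e^\sharp\cdot\nabla e.$$

Every factor in the outer two expressions, except possibly $u_{j+1}$, is basic. Moreover $e^\sharp\cdot\nabla e=e^\sharp\cdot D^2G\,e^\sharp<0$, because $\nabla e\ne0$. Thus $u_{j+1}$ is basic.

By (7.2), the $4k+2$ vectors $f^{(j)}(e(q))$, for $0\le j\le4k+1$, all lie in $W(q)$. They are therefore linearly dependent. Normalise the coefficients of a dependence to have unit length. Let $n\to\infty$, with $Q$ so small that $|e-e_0|<1/n$ on $Q$. A convergent subsequence of the coefficient vectors proves (7.3).

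*Step 4: the differential equation.* Equation (7.3) says that

$$\int_{-B}^B\psi(y-e_0)\sum_j\beta_j\,\chi^{(j+1)}(y)\,dy=0$$

whenever $\chi$ is $(B^2-y^2)^{m+1}$ times a polynomial. Every test function on $(-B,B)$ is a $C^m$ limit of such functions. Hence $\psi$ solves a nontrivial constant-coefficient equation in the sense of distributions. It therefore agrees with an exponential polynomial on $(-B-e_0,\,B-e_0)$. This interval contains $0$, which already excludes expectiles.

It remains to see that these intervals exhaust $\mathbb R$. As $N\to\infty$, the number $e_0$ tends to the risk $e_B\ge0$ of the uniform law on $[-B,B]$. Also

$$\int_0^{B-e_B}\psi=\int_{-B-e_B}^0|\psi|\longrightarrow\infty\qquad(B\to\infty),$$

so $B-e_B\to\infty$. Exponential polynomials that agree near $0$ are identical. Thus, if scores exist for all $B$, then $\psi$ is one exponential polynomial on $\mathbb R$. Since $\mathcal M_K(T,B)\subset\mathcal M(T,B)$, this proves necessity for both notions of elicitability. ∎

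## 8. Conclusion

We have determined, within four standard families, which dynamic risk measures can be learnt and compared through one loss on full episodes. Over all models, no nontrivial coherent risk measure admits such a loss. The fixed-point formulation of [6] therefore cannot be replaced by a single minimisation, whatever tame score or finite set of outputs is used. For CVaR, either noisy costs or an arbitrarily small smoothing removes the obstruction, with no additional outputs. For expectiles, noise does not help.

The impossibility results concern tame scores of reports and costs. They do not cover losses that read the states directly, compare several episodes, or use an adversarial network. For a general convex $\rho$, the necessary conditions in Theorems 6.1 and 7.1 are not shown to imply the sufficient condition in Theorem 4.2. Finally, the weights in (4.2) grow exponentially with the horizon, and the score need not be convex. We make no claim about the efficiency of minimising it over neural networks.

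## Appendix A. Definable Functions

We use the following facts about o-minimal expansions of the real field [8].

- Infima, limits and derivatives of definable functions are definable. Definable families of nonempty sets admit definable selections.
- Definable maps and closures do not increase dimension. A definable set with empty interior is nowhere dense.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- For each finite $m$, there is a cell decomposition compatible with finitely many given definable sets, on whose cells finitely many given definable functions are $C^m$.

The next lemma is a standard type of consequence, and we include its proof.

**Lemma A.1.** *Let $O\subseteq\mathbb R^d$ be open and $F:O\times(0,1)\to\mathbb R$ definable. Suppose $F_0(x)=\lim_{\theta\downarrow0}F(x,\theta)$ is finite for each $x$. Fix $m$ and a definable set $\Sigma\subset O\times(0,1)$ with empty interior. Then every nonempty open subset of $O$ contains a box $O'$ such that, for some $\theta_0>0$:*

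1. *$O'\times(0,\theta_0)$ misses $\Sigma$, $F$ is $C^m$ there, and $F_0$ is $C^m$ on $O'$;*
2. *$F(\cdot,\theta)\to F_0$ uniformly on $O'$, together with all derivatives in $x$ of order at most $m$.*

*Proof.* Take a cell decomposition, and consider the lowest band above $\theta=0$ over an open cell. This gives (1). It also lets us assume that $F$ and each of its derivatives in $x$, up to order $m$, are monotone in $\theta$ on $O'\times(0,\theta_0)$. By Dini's theorem, $F\to F_0$ uniformly on a smaller box.

The limit of $\partial_iF$ exists in $[-\infty,\infty]$ and is definable. Suppose it equalled $+\infty$, or $-\infty$, on a box. Integration along a segment and monotone convergence would then contradict the finiteness of $F_0$. So the limit is finite and continuous on a smaller box. By Dini's theorem, the convergence is locally uniform there, and the limit is $\partial_iF_0$. Repeating this argument for higher derivatives proves (2). ∎
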